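\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\Var{\operatorname{Var}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\Bias{\operatorname{Bias}}
\newcommand\Card{\operatorname{Card}}
\newcommand\IMSE{\operatorname{IMSE}}
\newcommand\E{\mathbb E}
\newcommand\G{\mathcal G}
\newcommand\HH{\mathcal H}
\newcommand\eps{\varepsilon}
\title{Clustered sampling designs and the exact minimax risk in nonparametric
regression with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract:} A regression function is to be estimated from $m$ independent
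experimental units, each measured $n\ge2$ times, under Gaussian errors of
Sacks--Ylvisaker type. We find the asymptotic minimax risk over all estimators and
all sampling designs, including designs that vary between units and sequential
designs. The constants are exact and the results are uniform in $n$, both for the
integrated mean squared error (IMSE) and for the uniform norm. Two measurements per
unit give the parametric rate up to a logarithmic factor. The precision of
continuous observation is reached if and only if $n/\log^2m\to\infty$ for the IMSE,
and $n/\log^3m\to\infty$ for the uniform norm, whereas a design common to all units
needs a power of $m$ points. The bounds are attained by a trapezoidal estimator
corrected by increments over a geometric cluster of sampling times. We also
identify the limiting distribution of the locations and spacings of IMSE-optimal
designs.

\section{Introduction}
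When a mean curve is estimated from repeated measurements, the number of
measurements that can be taken on one individual is often the main constraint. A
patient in a pharmacokinetic study gives only a few blood samples. One would like
to know when to take them, and how much is lost in comparison with continuous
monitoring. The usual model is
\begin{equation}\label{model}
Y_j(t)=g(t)+\eps_j(t),\qquad t\in T_j\subset[0,1],\quad \Card T_j\le n,\quad j=1,\dots,m,
\end{equation}
where $g$ is unknown and the $\eps_j$ are independent copies of a centered process
$\eps$ with continuous autocovariance $R$.

Hart and Wehrly \cite{HW} studied kernel estimation in this model for stationary
errors, and Benhenni and Rachdi \cite{BR} for nonstationary errors. A central role
is played by the jump $\alpha(t)$ of the derivative of $R$ across the diagonal. The
same function governs the optimal designs of Sacks and Ylvisaker \cite{SY} in
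parametric regression; see Dette \textit{et al.} \cite{DPZ} for later work.

Less is known about designs in the nonparametric case. Benelmadani, Benhenni and
Louhichi \cite{BBL}, whose article is our starting point, introduced a kernel
estimator based on the trapezoidal rule. They showed that, among designs formed by
the quantiles of a density, its IMSE with weight $w$ is asymptotically smallest for
the density proportional to $(\alpha w)^{1/3}$. Dette \textit{et al.} \cite{DSK}
computed designs for series estimators from one trajectory with Markov errors. In
both works the form of the estimator is prescribed, and in \cite{BBL} all units
are observed at the same times.

Bounds valid for all estimators come from functional data analysis, where an
independent measurement error is added to \eqref{model}. For $g$ of smoothness
$\beta$, Cai and Yuan \cite{CY} obtained the rate $m^{-1}+n^{-2\beta}$ for a common
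design and $m^{-1}+(mn)^{-2\beta/(2\beta+1)}$ for independent random times. In both
cases the parametric rate needs $n$ of order $m^{1/(2\beta)}$. See Berger
\textit{et al.} \cite{BHH} for the uniform norm, and Patilea and Saidi \cite{PS} for
recent results on random times. The term $n^{-2\beta}$ is an interpolation error, so
it is also present in Model \eqref{model} under any common design. Designs that
vary between units are familiar in parametric population studies \cite{MMB}. To our
knowledge, not even the order of the best risk they allow in Model \eqref{model}
has been determined.

In this paper we optimize the design and the estimator together, with no
restriction on either. For a H\"older class of order $\beta>1/2$ we prove that,
uniformly in $n\ge2$, the minimax IMSE is equivalent to
\begin{equation}\label{intro2}
\frac1m\int_0^1R(x,x)w(x)\,dx+\frac{\log^2m}{4\pi^2\beta^2\,m(n-1)}
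\Big(\int_0^1\sqrt{\alpha(x)w(x)}\,dx\Big)^2 .
\end{equation}
The first term is the risk under continuous observation. The second is the whole
price of discrete sampling. In the uniform norm, the minimax risk is equivalent to
\begin{equation}\label{introinf}
\frac1{2\pi}\Big(\frac{\log m}{\beta}\Big)^{3/2}
\Big(\frac1{m(n-1)}\int_0^1\alpha(x)\,dx\Big)^{1/2}
\end{equation}
when $n=o(\log^3m)$, and we give an equivalent for all other $n$ as well. Thus the
transition between sparse and dense sampling occurs at a power of $\log m$. The
reason is that two close observations of one unit measure an increment of $g$
with a small error, and $g$ can be rebuilt from its increments at all scales. This
uses the continuity of $R$, assumed here as in \cite{BBL}. It does not extend to
measurement errors of fixed variance.

Several of our tools have a history. Combining differences over many scales is the
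principle of multilevel Monte Carlo; see Heinrich and Sindambiwe \cite{HS}, Giles
\cite{Gi} and, for random levels, Rhee and Glynn \cite{RG}. Upper bounds with
logarithmic factors like ours occur there in borderline cases. Our reconstruction
identity is a form of Calder\'on's reproducing formula. The link between designs
for differences and electrical networks is well known \cite{GBS}, and our
logarithmic test functions are those used to bound resistances in the plane.
Maxima of logarithmically correlated fields are classically studied through
Gaussian fields on trees \cite{De,BDG}. The main new step is Lemma \ref{twopoint},
which bounds the information of an arbitrary design at all locations and scales at
once, with the exact constant. It allows a comparison with a tree whatever the
design.

Section 2 introduces the design, the estimator and the assumptions. Section 3
states the results. Section 4 gives examples and treats an unknown autocovariance.
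The proofs are in Section 5, with two technical lemmas in the Appendix.

\section{Model and estimator}
Fix $\beta>1/2$ and $Q>0$, and let $b$ be the largest integer strictly smaller than
$\beta$. In Model \eqref{model}, $g$ belongs to the class $\G$ of functions such that
\[
\max_{0\le k\le b}\|g^{(k)}\|_\infty\le Q,\qquad
|g^{(b)}(s)-g^{(b)}(t)|\le Q|s-t|^{\beta-b}.
\]
A \emph{design} is a rule that chooses pairs (unit, time) one after another, with
at most $n$ times for each unit. It may use an auxiliary randomization. It is called
\emph{sequential} if the choices also depend on the values already observed. For a
positive continuous density $w$, put $\IMSE(\hat g)=\E\int_0^1(\hat g-g)^2w$. We study
\[
\mathcal R_2(m,n)=\inf\,\sup_{g\in\G}\IMSE(\hat g),\qquad
\mathcal R_\infty(m,n)=\inf\,\sup_{g\in\G}\E\|\hat g-g\|_\infty,
\]
where the infima are over all designs and all estimators. Limits are taken as
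$m\to\infty$, and $n=n(m)\ge2$ may be bounded or not. We write
\[
L=\frac{\log m}{2\beta},\qquad N=m(n-1).
\]

\subsection{Sampling design and corrected trapezoidal estimator}
More than $L^4$ points per unit will never be needed, so the construction is given
for $n\le L^4$ and $m$ large. Put
\[
h=\frac{e^{-L}}L,\quad r=\frac{\sqrt L}{n+L},\quad \Lambda=\log\frac rh,\quad
q=1+\lfloor (n-1)L^{-1/4}\rfloor,\quad p=n-q .
\]
Then $\Lambda\sim L$ and $p\sim n-1$. We denote the fractional part by $\{\cdot\}$.

\begin{definition}\label{design}
Let $f\in C^1([0,1])$ be a positive density with $f(0)=f(1)$ and distribution
function $F$. Let $U_j,U'_j$, $j\le m$, be independent and uniform on $[0,1]$. In the
clustered design generated by $f$, unit $j$ is observed at the regular points
\[
s_{j,i}=F^{-1}(\{U_j+i/q\}),\qquad i=0,\dots,q-1,
\]
and at the cluster of points given by $t_{j,0}=s_{j,0}$ and
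\[
t_{j,i}=\{t_{j,i-1}+\delta_{j,i}\},\qquad
\delta_{j,i}=r\exp\big(-\Lambda(i-U'_j)/p\big),\qquad i=1,\dots,p.
\]
\end{definition}
This uses $p+q=n$ points. For fixed $n$ we have $q=1$, and the design is a
geometric schedule started at a random time.

The kernels are built from $\Psi(u)=\log|u|-\log|u+1|$. This function is $-\pi$ times
the Hilbert transform of the indicator of $[-1,0]$, so
\begin{equation}\label{pi2}
\int_{\mathbb R}\Psi^2=\pi^2 .
\end{equation}
We call $\phi\in C_c^\infty(\mathbb R)$ \emph{admissible} if
\[
\int\phi\Psi=1,\qquad\int_{-1}^0\phi=0,\qquad\int u^k\phi(u)\,du=0\quad(0\le k\le b),
\]
and we associate with it the kernel $K(u)=-u^{-1}\int_{u-1}^u\phi$.

\begin{lemma}\label{kernel}
(a) The infimum of $\int\phi^2$ over admissible functions is $\pi^{-2}$. There are
admissible functions $\phi_+$ and $\phi_-$ supported in $[1,2]$ and $[-3,-2]$
respectively.

(b) If $\phi$ is admissible, then $K\in C_c^\infty(\mathbb R)$, $\int K=1$ and
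$\int u^kK(u)\,du=0$ for $1\le k\le b$. For continuous $g$, the functions
$g_\delta(x)=\delta^{-1}\int K((t-x)/\delta)g(t)\,dt$ satisfy
\begin{equation}\label{calderon}
g_h(x)=g_r(x)+\int_h^r\int\frac1\delta\,\phi\Big(\frac{t-x}\delta\Big)
\big(g(t+\delta)-g(t)\big)\,dt\,\frac{d\delta}\delta .
\end{equation}
\end{lemma}

Fix an admissible $\phi$ and $x_0\in(0,1/2)$. To deal with the boundary, let
$\phi_x=\phi_+$ for $x<x_0$, $\phi_x=\phi_-$ for $x>1-x_0$, and $\phi_x=\phi$
otherwise. Let $K_x$ be the associated kernel and $V(x)=\int\phi_x^2$.

\begin{definition}\label{estimator}
The corrected trapezoidal estimator is
$\hat g^{\,c}(x)=m^{-1}\sum_{j=1}^m(A_j(x)+B_j(x))$, where
\begin{align*}
A_j(x)&=\frac1q\sum_{i=0}^{q-1}\frac1{rf(s_{j,i})}K_x\Big(\frac{s_{j,i}-x}r\Big)Y_j(s_{j,i}),\\
B_j(x)&=\frac{\Lambda}{pf(s_{j,0})}\sum_{i=1}^p
\phi_x\Big(\frac{t_{j,i-1}-x}{\delta_{j,i}}\Big)
\frac{Y_j(t_{j,i})-Y_j(t_{j,i-1})}{\delta_{j,i}} .
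\end{align*}
\end{definition}
Apart from the end weights, $A_j$ is the estimator of \cite{BBL} on a shifted regular
design, with the large bandwidth $r$. The term $B_j$ estimates the integral in
\eqref{calderon}, and so lowers the bandwidth from $r$ to $h$.

\subsection{Assumptions}
Let $\HH(R)$ be the reproducing kernel Hilbert space of $R$, with norm $\|\cdot\|_R$.
Let $H^1$ be the Sobolev space of order one on $[0,1]$, and $H_0^1$ the subspace of
functions vanishing at $0$ and $1$. The following conditions hold throughout.
\begin{itemize}
\item[(A)] The process $\eps$ is centered and Gaussian, with continuous paths.
\item[(B)] Off the diagonal, $R$ has bounded continuous partial derivatives of
orders one and two.
\item[(C)] The jump function $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is positive
on $[0,1]$.
\item[(D)] $H_0^1\subset\HH(R)$.
\end{itemize}
The smoothness of $R$ is that required in \cite{BBL}. We add normality and the
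nondegeneracy conditions (C) and (D). By (B), the first derivatives of $R$ are
Lipschitz on each side of the diagonal, so $\alpha$ exists and is Lipschitz. Since
$s\mapsto R^{(0,1)}(s,t)$ jumps by $\alpha(t)$ at $s=t$, step functions
$\varphi,\psi$ satisfy
\begin{equation}\label{cov}
\Cov\Big(\int\varphi\,d\eps,\int\psi\,d\eps\Big)
=\int\alpha\varphi\psi+\iint R^{(1,1)}(s,t)\varphi(s)\psi(t)\,ds\,dt .
\end{equation}

\begin{example}
The assumptions hold for $R(s,t)=u(\min(s,t))\,v(\max(s,t))$ when $u,v\in C^2([0,1])$,
$u\ge0$, $v>0$ and $\alpha=u'v-uv'>0$. Indeed $\eps$ is then distributed as
$v\,W(u/v)$ for a Wiener process $W$. This includes the Wiener and
Ornstein--Uhlenbeck processes. The assumptions remain true, with the same $\alpha$,
after adding an independent Gaussian random effect with a $C^2$ autocovariance.
\end{example}

\section{Asymptotic results}
In the statements about $\hat g^{\,c}$ we take $2\le n\le L^4$, the density $f$ and
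the kernels are fixed, and
\[
\sigma^2(x)=\frac{L^2}{n-1}\,\frac{\alpha(x)V(x)}{f(x)} .
\]

\begin{proposition}\label{bias}
Uniformly in $x\in[0,1]$ and $g\in\G$,
$\Bias(\hat g^{\,c}(x))=O(h^\beta)=o(m^{-1/2})$.
\end{proposition}

\begin{proposition}\label{variance}
Uniformly in $x\in[0,1]$ and $g\in\G$,
\[
m\Var(\hat g^{\,c}(x))=R(x,x)+\sigma^2(x)+o(1+L^2/n).
\]
\end{proposition}

The bandwidth $h$ thus enters the variance only through its logarithm. The two
global risks are as follows.

\begin{theorem}\label{upper}
Uniformly in $g\in\G$,
\begin{align*}
\IMSE(\hat g^{\,c})&=\frac{1+o(1)}m\int_0^1\big(R(x,x)+\sigma^2(x)\big)w(x)\,dx,\\
\E\|\hat g^{\,c}-g\|_\infty&\le\frac{1+o(1)}{\sqrt m}\,
\E\sup_{x}\big(|\eps(x)|+\sqrt{2L}\,\sigma(x)\big).
\end{align*}
\end{theorem}

Our main results state that, once $f$ and $\phi$ are optimized, no other design and
no other estimator can do better.

\begin{theorem}[Minimax IMSE]\label{main2}
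For every sequence $n=n(m)\ge2$,
\[
\mathcal R_2(m,n)\sim\frac1m\bigg[\int_0^1R(x,x)w(x)\,dx
+\frac{L^2}{\pi^2(n-1)}\Big(\int_0^1\sqrt{\alpha w}\Big)^2\bigg].
\]
\end{theorem}

This is \eqref{intro2}. For the uniform norm, define for $\tau\ge0$
\[
\Gamma(\tau)=\inf_f\ \E\sup_{x\in[0,1]}\Big(|\eps(x)|+\tau\sqrt{\alpha(x)/f(x)}\Big),
\]
where $f$ ranges over the positive continuous densities. We always have
$\sup\alpha/f\ge\int\alpha$, with equality for $f=\alpha/\int\alpha$. Hence
\begin{equation}\label{gamma}
\max\Big(\E\|\eps\|_\infty,\ \tau\big({\textstyle\int}\alpha\big)^{1/2}\Big)
\le\Gamma(\tau)\le\E\|\eps\|_\infty+\tau\big({\textstyle\int}\alpha\big)^{1/2}.
\end{equation}

\begin{theorem}[Minimax uniform risk]\label{maininf}
For every sequence $n=n(m)\ge2$,
\[
\mathcal R_\infty(m,n)\sim\frac{\Gamma(\tau_{m,n})}{\sqrt m},
\qquad\text{where }\ \tau_{m,n}=\frac1\pi\sqrt{\frac{2L^3}{n-1}} .
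\]
In particular, $\mathcal R_\infty(m,n)$ is equivalent to \eqref{introinf} if
$n=o(\log^3m)$.
\end{theorem}

Neither equivalent depends on the radius $Q$. The average of the $m$ complete
trajectories has risks $m^{-1}\int R(x,x)w(x)\,dx$ and $m^{-1/2}\E\|\eps\|_\infty$. We
can now say exactly when discrete sampling does as well.

\begin{corollary}[Number of measurements]\label{threshold}
We have $m\mathcal R_2(m,n)\to\int R(x,x)w(x)\,dx$ if and only if
$n/\log^2m\to\infty$. We have $\sqrt m\,\mathcal R_\infty(m,n)\to\E\|\eps\|_\infty$ if
and only if $n/\log^3m\to\infty$.
\end{corollary}

The next theorem shows that clustering at all scales is necessary. A \emph{gap} of
$T=(T_1,\dots,T_m)$ is an interval $e=[s,t]$ between two consecutive times of the
same unit. There are at most $N$ gaps, counted with multiplicity. Let $\xi_T$ be the
measure that puts, for each gap, a mass $1/N$ at the point
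\[
\Big(s,\ \frac1L\log\frac1{t-s}\Big).
\]

\begin{theorem}[Optimal design]\label{unique}
Let $n=O(\log^2m)$. Consider nonsequential designs, randomized or not, and
estimators such that $\sup_{\G}\IMSE(\hat g)\sim\mathcal R_2(m,n)$. Then $\xi_T$
converges weakly, in probability, to the measure $f^*(x)\,dx\,dy$ on $[0,1]^2$, where
\[
f^*=\frac{\sqrt{\alpha w}}{\int_0^1\sqrt{\alpha w}} .
\]
\end{theorem}

So the locations must have density $f^*$, and at each location the logarithms of the
spacings must be spread uniformly over $[-L,0]$. The exponent $1/2$ replaces the
exponent $1/3$ found in \cite{BBL} for common designs. We end with the pointwise
limit law.

\begin{theorem}[Asymptotic normality]\label{clt}
For $x\in(0,1)$ and $g\in\G$,
\[
\frac{\sqrt m\,(\hat g^{\,c}(x)-g(x))}{\sqrt{R(x,x)+\sigma^2(x)}}
\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{theorem}

\section{Examples and robustness}
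Take $\beta=2$ and $w\equiv1$. For the standard Wiener process, and for
$R(s,t)=e^{-\lambda|s-t|}$, Theorem \ref{main2} gives respectively
\[
\mathcal R_2\sim\frac1m\Big(\frac12+\frac{\log^2m}{16\pi^2(n-1)}\Big),\qquad
\mathcal R_2\sim\frac1m\Big(1+\frac{\lambda\log^2m}{8\pi^2(n-1)}\Big).
\]
A common design allows no uniformly consistent estimator when $n$ is bounded, and
it needs $n$ of order $m^{1/4}$ for the rate $1/m$. Our bounds on the remainders
decrease slowly, and we make no claim about the accuracy of these formulas for
moderate $m$.

\subsection*{Robustness of the optimal design}
The procedure depends on $R$ only through the choice of $f$, and every $f$ gives the
optimal rate. Taking $f\equiv1$ in place of $f^*$ multiplies the second term of
\eqref{intro2} by $\int\alpha w/(\int\sqrt{\alpha w})^2$. Tuning the procedure for a
smoothness $\beta_0\in(1/2,\beta)$ multiplies it by $(\beta/\beta_0)^2$. The first of
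these losses can be removed by a pilot study.

\begin{proposition}\label{pilot}
Let $\eta>0$ and let $\mathcal A$ be a compact set of positive functions in
$C([0,1])$. There are a two-stage design and an estimator $\tilde g$, neither
depending on $R$, such that whenever $\alpha\in\mathcal A$,
\[
\limsup_{m\to\infty}\ \sup_{g\in\G}\IMSE(\tilde g)/\mathcal R_2(m,n)\le1+\eta .
\]
\end{proposition}

\section{Proofs}
Constants $C,c>0$ and remainders are uniform in $n$, $x$, $g\in\G$ and the sampling
times. We put $\gamma=\min(\beta,1)>1/2$, and we omit the index $j$ when a single
unit is considered. By \eqref{cov}, $\E(Y(t)-Y(s))^2\le C|t-s|$.

\subsection{Proof of Lemma \ref{kernel}.}
(a) By \eqref{pi2} and the Cauchy--Schwarz inequality, $\int\phi^2\ge\pi^{-2}$. The
derivatives of order $b+1$ of functions in $C_c^\infty(\mathbb R)$ satisfy the moment
conditions. They are dense in $L^2(\mathbb R)$, because a function orthogonal to all
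of them is a polynomial. The two other conditions define a closed affine subspace
of finite codimension, and a dense linear subspace meets such a set in a dense
subset. This affine subspace contains $\Psi/\pi^2$, since $\Psi$ is odd about $-1/2$.
So the infimum is $\pi^{-2}$. The functions $\phi_\pm$ exist because
$1,u,\dots,u^b,\Psi$ are linearly independent on $[1,2]$ and on $[-3,-2]$.

(b) The function $\int_{u-1}^u\phi$ is smooth, has compact support and vanishes at
$0$. Hence $K\in C_c^\infty(\mathbb R)$, and $(uK)'=\phi(u-1)-\phi(u)$. Integration by
parts gives
\[
\int K=-\int(uK)'\log|u|\,du=\int\phi\Psi=1 .
\]
For $1\le k\le b$ we have $\int u^kK=-\int\phi(v)\int_v^{v+1}u^{k-1}du\,dv=0$. Finally,
\[
-\delta\frac{\partial g_\delta(x)}{\partial\delta}
=\frac1\delta\int(uK)'\Big(\frac{t-x}\delta\Big)g(t)\,dt
=\frac1\delta\int\phi\Big(\frac{t-x}\delta\Big)\big(g(t+\delta)-g(t)\big)\,dt,
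\]
and integration in $\delta$ gives \eqref{calderon}. $\Box$

\subsection{Proof of Proposition \ref{bias}.}
We have $h\le\delta_i\le r$ and, for large $m$,
\begin{equation}\label{length}
\sum_{i=1}^p\delta_i\le\frac r{1-e^{-\Lambda/p}}\le r\Big(1+\frac p\Lambda\Big)\le\frac2{\sqrt L}.
\end{equation}
Call $i$ \emph{active} if $(t_{i-1}-x)/\delta_i$ lies in the support of $\phi_x$. For
large $m$, the boundary kernels ensure that \eqref{calderon} with $\phi_x$ involves
only points of $[0,1]$, and that $t_i=t_{i-1}+\delta_i$ for active $i$.

Each $s_i$ has density $f$, so $\E A(x)=g_r(x)$. Given $U'$, the point $t_{i-1}$ is a
fixed translate of $s_0$ modulo one. Hence, for bounded $G$,
\begin{equation}\label{unif}
\E\Big[\frac{G(t_{i-1})}{f(s_0)}\,\Big|\,U'\Big]=\int_0^1G,\qquad
\frac\Lambda p\sum_{i=1}^p\E G(\delta_i)=\int_h^rG(\delta)\frac{d\delta}\delta .
\end{equation}
With \eqref{calderon}, this gives $\E B(x)=g_h(x)-g_r(x)$. Therefore
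$\E\hat g^{\,c}(x)=g_h(x)$. By Taylor's formula and Lemma \ref{kernel},
$|g_h(x)-g(x)|\le Ch^\beta=Cm^{-1/2}L^{-\beta}$. $\Box$

\subsection{Proof of Proposition \ref{variance}.}
Put $D(x)=A(x)-Y(x)$, so that $A+B=g+\eps+D+B$.

\textbf{The term $D$.} Write $A(x)=\sum_ic_iY(s_i)$. Then $\sum c_i$ is a Riemann sum
of mesh $1/q$ for a function with integral $1$ and total variation at most $C/r$.
Hence $|\sum c_i-1|\le C/(qr)$, and likewise $\sum|c_i|\le C+C/(qr)$. Moreover
\[
D(x)=\Big(\sum c_i-1\Big)Y(x)+\sum c_i\big(Y(s_i)-Y(x)\big),
\]
and $c_i=0$ unless $|s_i-x|\le Cr$. Since $q\ge nL^{-1/4}/2$, we obtain
\begin{equation}\label{D}
\E[D(x)^2\mid U,U']^{1/2}\le C\Big(\frac1{qr}+\sqrt r\Big)\le CL^{-1/4}\Big(1+\frac Ln\Big).
\end{equation}

\textbf{The term $B$.} Let $\sum'$ denote summation over active indices. By
\eqref{length} the active intervals $[t_{i-1},t_i]$ do not overlap, and each lies
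within $C\delta_i$ of $x$. So at most $C$ of them have their length in a given range
$[\delta,2\delta]$. For fixed $a>0$ it follows that
\begin{equation}\label{active}
{\sum}'\delta_i^{a}\le Cr^a,\qquad{\sum}'\delta_i^{-a}\le Ch^{-a}.
\end{equation}
Also $\mathbb P(i\text{ active}\mid U')\le C\delta_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cross}
\E\Big({\sum}'\delta_i^{\gamma-1}\Big)^2
\le\E\Big({\sum}'\delta_i^{2\gamma-1}\ {\sum}'\delta_i^{-1}\Big)\le Cr^{2\gamma-1}p=o(p).
\end{equation}
From \eqref{cov} and $|g(t)-g(s)|\le C|t-s|^\gamma$,
\[
\E[B(x)^2\mid U,U']=\frac{\Lambda^2}{p^2f(s_0)^2}\bigg[{\sum}'
\frac1{\delta_i^2}\phi_x^2\Big(\frac{t_{i-1}-x}{\delta_i}\Big)\int_{t_{i-1}}^{t_i}\alpha
+O\Big(\big({\sum}'\delta_i^{\gamma-1}\big)^2\Big)\bigg].
\]
If $i$ is active, the integral is $\delta_i(\alpha(x)+o(1))$. In that case also
$f(s_0)=f(x)+o(1)$, by \eqref{length} and $f(0)=f(1)$. Replace one factor $f(s_0)$ by
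$f(x)$ and apply \eqref{unif} and \eqref{cross}. This yields
\begin{equation}\label{B2}
\E B(x)^2=\frac{\Lambda^2}p\Big(\frac{\alpha(x)V(x)}{f(x)}+o(1)\Big)=(1+o(1))\sigma^2(x).
\end{equation}
Finally $\E B(x)=g_h(x)-g_r(x)=o(1)$ and, as $R$ is Lipschitz,
\[
|\Cov(\eps(x),B(x))|\le C\frac\Lambda p\sum_i\mathbb P(i\text{ active})\le C\frac{\sqrt L}n .
\]
Thus $\Var(\eps(x)+B(x))=R(x,x)+\sigma^2(x)+o(1+L^2/n)$. By \eqref{D}, adding $D(x)$
does not change this expansion. $\Box$

\subsection{Proof of Theorem \ref{upper}.}
The first statement follows from the two propositions. For the second, write
$Z^*=m^{-1/2}\sum_j(Z_j-\E Z_j)$ for i.i.d.\ processes $Z_j$. Then
\[
\sqrt m\,(\hat g^{\,c}-\E\hat g^{\,c})=\eps^*+D^*+B^*,
\]
and $\eps^*$ has the law of $\eps$. Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.
If a variable is Gaussian given the design, with conditional second moment at most
$a^2$, its norm is at most $Ca$. Such a bound is preserved, up to a constant, by the
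operation $*$. We argue on each of the three intervals where $\phi_x$ does not
change.

By \eqref{D}, $\|D^*(x)\|_{\psi_2}\le CL^{-1/4}(1+L/n)$. The definition of $A$ gives
$\|D^*(x)-D^*(y)\|_{\psi_2}\le Cr^{-2}|x-y|^{1/2}$, and $1/r\le CL^4$. Dudley's entropy
bound therefore yields
\[
\E\|D^*\|_\infty\le CL^{-1/4}(1+L/n)\sqrt{\log L}=o(1+L/\sqrt n).
\]

Let $Z=(B-\E B)/\sigma$. By \eqref{B2}, $\E Z(x)^2\le1+o(1)$. By \eqref{active},
\begin{equation}\label{Bpsi}
\E[B(x)^2\mid U,U']^{1/2}\le C\frac\Lambda p{\sum}'\delta_i^{-1/2}\le C\sigma(x)h^{-1/2},
\end{equation}
so $\|Z(x)\|_{\psi_2}\le Ch^{-1/2}$. The variable $hB'(x)$ is obtained from $B(x)$ by
replacing $\phi_x$ with $-(h/\delta_i)\phi_x'$, which is bounded and has no larger
support. Also $|\sigma'|\le C\sigma$ almost everywhere. The same computations give
$\E(hZ'(x))^2\le C$ and $\|hZ'(x)\|_{\psi_2}\le Ch^{-1/2}$. By Lemma \ref{maximal} in
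the Appendix,
\[
\E\sup_x\big(|B^*(x)|-\sqrt{2L}\,\sigma(x)\big)_+=o(L^{3/2}/\sqrt n).
\]
Since $\E\sup_x(|\eps(x)|+\sqrt{2L}\,\sigma(x))\ge c(1+L^{3/2}/\sqrt n)$, these
remainders and the bias are negligible. $\Box$

\subsection{Proof of Theorem \ref{main2}.}
\textbf{First step: the upper bound.} If $n>L^4$ we use only $\lfloor L^4\rfloor$
points, which does not change the announced equivalent. Let $f_0$ be a positive
continuous density and $\eta>0$. By Lemma \ref{kernel} we can choose $\phi$, and then
a small $x_0$, so that $\int\pi^2Vf_0<1+\eta$. The function $\pi^2Vf_0$ lies below a
$C^1$ function with equal values at $0$ and $1$ and with integral at most $1+\eta$.
Normalizing the latter gives a density $f$ as in Definition \ref{design} such that
\begin{equation}\label{choice}
\frac{V(x)}{f(x)}\le\frac{1+\eta}{\pi^2f_0(x)}\qquad\text{for all }x\in[0,1].
\end{equation}
Take $f_0=f^*$, apply Theorem \ref{upper}, and let $\eta\to0$.

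\medskip
\textbf{Second step: reduction to a Gaussian process.} Fix an integer $J\ge2$, which
will tend to infinity after $m$. Remainders may now depend on $J$. Put
\[
\ell=\log\lfloor e^{L/(J+2)}\rfloor\sim\frac L{J+2},\qquad d_k=e^{-k\ell},\qquad\varrho=\sqrt{d_1}.
\]
Choose $\beta'$ with $\beta<\beta'<\beta(J+2)/(J+1)$. Then
\begin{equation}\label{small}
L^2d_{J+1}^{-2\beta'}=o(m).
\end{equation}
Let $g_0$ be a centered stationary Gaussian process with spectral density
$(1+\lambda^2)^{-\beta'-1/2}$, independent of the errors. Give $g$ the law $\Pi$ of
$g_0/L$ on $[0,1]$. The reproducing kernel norm of $\Pi$ satisfies
\begin{equation}\label{prior}
\|u\|_\Pi^2\le CL^2\|u\|^2_{H^{\beta'+1/2}(\mathbb R)}.
\end{equation}
The H\"older norm of order $\beta$ of $g_0$ is almost surely finite. By Fernique's
theorem, $\E[(1+\|g\|_\infty)^2;\,g\notin\G]=O(e^{-cL^2})=o(1/m)$. Estimators may be
truncated to $[-Q,Q]$ without increasing their risk on $\G$. Hence, for both losses,
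the maximal risk is at least the Bayes risk minus $o(1/m)$.

For a deterministic $T$, let
\[
X=X_T=g-\E[\,g\mid Y_j(t),\ t\in T_j,\ j\le m\,].
\]
Under any design, given the randomization and the observations,
$(g,\eps_1,\dots,\eps_m)$ is Gaussian with the covariance it would have if the
realized $T$ had been fixed in advance. This standard fact \cite{TWW} follows by
induction on the number of observations. Our losses are convex and even, so the
posterior mean is optimal. The Bayes risk is therefore the average, over the
realized $T$, of
\begin{equation}\label{bayes}
\int_0^1\Var X_T(x)\,w(x)\,dx\qquad\text{or}\qquad\E\|X_T\|_\infty .
\end{equation}
It remains to bound these quantities uniformly in $T$.

Let $\mu$ be a finite linear combination of point evaluations. If $v_j\in\HH(R)$
agrees with $u$ on $T_j$ for each $j$, then
\begin{equation}\label{info}
\Var\mu(X)\ge\frac{\mu(u)^2}{\|u\|_\Pi^2+\sum_j\|v_j\|_R^2}.
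\end{equation}
Indeed, take $Z_0$ in the closed linear span of $g$ with $\Cov(Z_0,g(t))=u(t)$, and
$Z_j$ in that of $\eps_j$ with $\Cov(Z_j,\eps_j(t))=v_j(t)$. The variable
$Z=Z_0-\sum_{j\ge1}Z_j$ is uncorrelated with all observations, so
$\Cov(Z,\mu(X))=\mu(u)$. Its variance is the denominator in \eqref{info}, and the
Cauchy--Schwarz inequality applies.

Let $X^0$ be the process $X$ obtained when every $T_j$ is $[0,1]$. Then $X=X^0+X^1$,
where $X^1$ is a function of the complete trajectories and is independent of $X^0$.
We claim that
\begin{equation}\label{X0}
m\Var\mu(X^0)\le\Var\mu(\eps),\qquad m\Var\mu(X^0)\to\Var\mu(\eps)\quad\text{for fixed }\mu.
\end{equation}
The inequality holds because $m^{-1}\sum_j\mu(Y_j)$ is an estimator of $\mu(g)$. For a
fixed smooth $u\in\HH(R)$, \eqref{info} with $v_j=u$ and \eqref{prior} give
$\liminf m\Var\mu(X^0)\ge\mu(u)^2/\|u\|_R^2$. By Lemma \ref{rkhs} in the Appendix such
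functions are dense in $\HH(R)$. The supremum over them is thus $\Var\mu(\eps)$,
which proves \eqref{X0}.

\medskip
\textbf{Third step: the information in an arbitrary design.} Let $\mathcal X$ be the
interval $[3\varrho,1-3\varrho]$ with the sampling times removed. In the next lemma,
$f_k(x)$ measures the share of the design spent near $x$ on gaps of length between
$d_{k+1}$ and $d_k$.

\begin{lemma}\label{twopoint}
With every $T$ one can associate functions $f_1,\dots,f_J\ge J^{-2}$ on $[0,1]$ such
that the following hold uniformly in $n$ and $T$.
\begin{itemize}
\item[(i)] $\sum_{k=1}^J\int_0^1f_k\le1+1/J+o(1)$.
\item[(ii)] If $1\le k\le J$, $x,y\in\mathcal X$ and $|x-y|\ge Ld_k$, then
\[
\Var\big(X(x)-X(y)\big)\ge(1-o(1))\frac{\ell^2}{\pi^2N}
\sum_{i=k}^J\Big(\frac{\alpha(x)}{f_i(x)}+\frac{\alpha(y)}{f_i(y)}\Big).
\]
\item[(iii)] Let $I\subset[0,1]$ be a fixed closed interval, $1\le k\le k'\le J$, and
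$O$ a fixed open set containing $I\times[\frac k{J+2},\frac{k'+1}{J+2}]$. Then
$\sum_{i=k}^{k'}\int_If_i\le\xi_T(O)+1/J+o(1)$.
\end{itemize}
\end{lemma}

\textbf{Proof.} For a gap $e=[s,t]$, consider the interval with endpoints
$-\log|s-x|$ and $-\log|t-x|$. Let $\Delta_e(x)$ be its length, and $\Delta_{e,k}(x)$
the length of its intersection with $[k\ell,(k+1)\ell]$. Thus
\[
\sum_k\Delta_{e,k}(x)\le\Delta_e(x)=\big|\Psi\big((s-x)/|e|\big)\big| .
\]
Put $\omega_e(x)=1$ if both $|s-x|$ and $|t-x|$ lie in $[\,|e|/\sqrt L,\ |e|\sqrt L\,]$,
and $\omega_e(x)=2$ otherwise. By scaling, \eqref{pi2} and dominated convergence,
\begin{equation}\label{budget}
\frac1{|e|}\int_{\mathbb R}\Delta_e^2=\pi^2,\qquad
\frac1{|e|}\int_{\{\omega_e=2\}}\Delta_e^2=o(1),
\end{equation}
uniformly in $e$. Call $e$ \emph{short} if $|e|\le2\varrho$. Let $\nu(x)$ be the number
of observations, over all units, within distance $d_1$ of $x$. Define
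\begin{equation}\label{fk}
f_k(x)=\frac1{\pi^2N}\bigg[\sum_{e\text{ short}}
\frac{\omega_e(x)\Delta_e(x)\Delta_{e,k}(x)}{|e|}+\frac{L^3\nu(x)}\varrho\bigg]+\frac1{J^2}.
\end{equation}
We have $\int\nu\le2d_1mn\le4\varrho^2N$ and $L^3\varrho\to0$, so (i) follows from
\eqref{budget}.

For (iii), the parts where $\omega_e=2$ contribute $o(1)$. Suppose that $e=[s,t]$ is
short and that $\omega_e(x)=1$ and $\Delta_{e,i}(x)>0$ for some $x\in I$ and
$k\le i\le k'$. Then $s$ is within $2\varrho\sqrt L$ of $I$, and $-\log|e|$ is within
$\log L$ of $[k\ell,(k'+1)\ell]$. For large $m$ this gap is counted in $\xi_T(O)$. By
\eqref{budget} it contributes at most $1/N$, which proves (iii).

We turn to (ii). Let $\chi_i$ be smooth with $0\le\chi_i\le1$, supported in
$[i\ell,(i+1)\ell]$ and equal to $1$ on $[i\ell+1,(i+1)\ell-1]$, each derivative being
bounded independently of $m$. Put
\[
u_{x,i}(t)=\int_{-\infty}^{-\log|t-x|}\chi_i,\qquad
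a_i=\frac{\alpha(x)}{f_i(x)},\qquad b_i=\frac{\alpha(y)}{f_i(y)} .
\]
All sums over $i$ now run from $k$ to $J$. Let
\[
u^x=\sum a_iu_{x,i},\qquad u^y=\sum b_iu_{y,i},\qquad u=u^x-u^y,\qquad S=\sum(a_i+b_i).
\]
The functions $u^x$ and $u^y$ are supported within $d_k$ of $x$ and $y$ respectively,
so their supports are disjoint. Hence
\begin{equation}\label{num}
u(x)-u(y)\ge(\ell-2)S .
\end{equation}

We now bound the denominator of \eqref{info}. The function $u_{x,i}$ is constant
within $d_{J+1}$ of $x$, its $L^2$ norm is bounded, and
$|u_{x,i}^{(l)}(t)|\le C_l|t-x|^{-l}$ for $l\ge1$. Therefore
$\|u_{x,i}\|_{H^l(\mathbb R)}^2\le Cd_{J+1}^{1-2l}$ for integers $l\ge1$. By
interpolation this holds for real $l\ge1$. With \eqref{small} and \eqref{prior},
\begin{equation}\label{cost1}
\|u\|_\Pi^2=o(N)\sum(a_i^2+b_i^2).
\end{equation}

Let $v_j$ be equal to $u$ on $T_j$ and linear on the short gaps of unit $j$. Elsewhere
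put $v_j(t)=u(s)(1-|t-s|/\varrho)_+$, where $s$ is a point of $T_j$ nearest to $t$
(take $v_j=0$ if $T_j$ is empty). Then $v_j\in H_0^1$, and it is supported within
$3\varrho$ of $\{x,y\}$. By Lemma \ref{rkhs},
\[
\|v_j\|_R^2\le(1+o(1))\int_0^1(v_j')^2/\alpha .
\]
Outside the short gaps, an observation at $s$ contributes at most $Cu(s)^2/\varrho$ to
this integral. Summed over all units, these contributions are at most
\begin{equation}\label{cost2}
\frac{CL^2}\varrho\Big(\nu(x)\sum a_i^2+\nu(y)\sum b_i^2\Big).
\end{equation}
For a short gap $e=[s,t]$, the Cauchy--Schwarz inequality gives
\[
\big(u^x(t)-u^x(s)\big)^2\le\Big(\sum a_i\Delta_{e,i}(x)\Big)^2
\le\Delta_e(x)\sum a_i^2\Delta_{e,i}(x).
\]
If this increment is not zero, then $\alpha=(1+o(1))\alpha(x)$ on $e$. The same
statements hold for $y$. If the increments of $u^x$ and $u^y$ are both nonzero, one
endpoint of $e$ is within $d_k$ of $x$ and the other is within $d_k$ of $y$. Then
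$|e|\ge(L-2)d_k>\sqrt L\,d_k$, so $\omega_e(x)=\omega_e(y)=2$, and we may use
$(z-z')^2\le2z^2+2z'^2$. In every case the contribution of $e$ is at most
\begin{equation}\label{cost3}
\frac{1+o(1)}{|e|}\sum\Big(a_i^2\,\frac{(\omega_e\Delta_e\Delta_{e,i})(x)}{\alpha(x)}
+b_i^2\,\frac{(\omega_e\Delta_e\Delta_{e,i})(y)}{\alpha(y)}\Big).
\end{equation}
The three terms of \eqref{fk} account for \eqref{cost3}, \eqref{cost2} and
\eqref{cost1} respectively. Hence
\[
\|u\|_\Pi^2+\sum_j\|v_j\|_R^2
\le(1+o(1))\pi^2N\sum\Big(\frac{a_i^2f_i(x)}{\alpha(x)}+\frac{b_i^2f_i(y)}{\alpha(y)}\Big)
=(1+o(1))\pi^2NS .
\]
Together with \eqref{info} and \eqref{num}, this proves (ii). $\Box$

\medskip
\textbf{Fourth step: conclusion.} Divide $[3\varrho,1-3\varrho]$ into $\lceil L\rceil$
equal intervals $I$, and note that $Ld_1=o(|I|)$. By \eqref{X0},
\[
\Var(X^1(x)-X^1(y))\ge\Var(X(x)-X(y))-C|x-y|/m .
\]
Apply Lemma \ref{twopoint}(ii) with $k=1$ to the pairs with $|x-y|\ge Ld_1$. This gives
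\begin{align*}
\int_I\Var X^1(x)\,dx&\ge\frac1{2|I|}\int_I\int_I\Var\big(X^1(x)-X^1(y)\big)\,dx\,dy\\
&\ge(1-o(1))\frac{\ell^2}{\pi^2N}\sum_{k=1}^J\int_I\frac\alpha{f_k}-\frac{C|I|^2}m .
\end{align*}
Multiply by $\min_Iw$ and sum over $I$, recalling that $1/f_k\le J^2$. Then add the
contribution of $X^0$, which is given by \eqref{X0} and dominated convergence. We
obtain
\begin{equation}\label{key}
\begin{split}
m\int_0^1\Var X(x)\,w(x)\,dx\ge{}&\int_0^1R(x,x)w(x)\,dx-o(1)\\
&+\frac{L^2}{\pi^2(n-1)}\bigg(\frac1{(J+2)^2}\sum_{k=1}^J\int_0^1\frac{\alpha w}{f_k}-o(1)\bigg).
\end{split}
\end{equation}
By the Cauchy--Schwarz inequality and Lemma \ref{twopoint}(i),
\[
\sum_{k=1}^J\int_0^1\frac{\alpha w}{f_k}\ge\frac{J^2\big(\int\sqrt{\alpha w}\big)^2}{1+1/J+o(1)} .
\]
Letting $m\to\infty$ and then $J\to\infty$ completes the proof of Theorem
\ref{main2}. $\Box$

\subsection{Proof of Theorem \ref{maininf}.}
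Write $\tau=\tau_{m,n}$. The definition of $\Gamma$ gives
\begin{equation}\label{scale}
\theta\,\Gamma(\tau)\le\Gamma(\theta\tau)\le\Gamma(\tau)\qquad(0\le\theta\le1).
\end{equation}
With \eqref{gamma}, this shows that $\Gamma$ is continuous on $[0,\infty)$.

\medskip
\textbf{First step: the upper bound.} As before we may assume that $n\le L^4$. By
passing to subsequences, we may also assume that $\tau\to\tau_\infty\in[0,\infty]$. If
$\tau_\infty<\infty$, choose $f_0$ nearly attaining $\Gamma(\tau_\infty)$. If
$\tau_\infty=\infty$, choose $f_0=\alpha/\int\alpha$ and use \eqref{gamma}. In both cases
\eqref{choice} and Theorem \ref{upper} give the upper bound.

\medskip
\textbf{Second step: extraction of a tree.} We keep the notation of the previous
proof. By \eqref{bayes}, we must bound $\E\|X\|_\infty$ from below uniformly in $T$.
Divide $[0,1]$ into $J$ equal intervals $I$, and put
\[
\bar f_I=\frac1{|I|}\sum_{k=1}^J\int_If_k,\qquad\alpha_I=\inf_I\alpha .
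\]
Fix $I$. By Markov's inequality, $\sum_kf_k\le(1+1/J)\bar f_I$ on a subset of $I$ of
measure at least $|I|/(J+1)$. On this subset, round each $f_k(x)$ up to a multiple of
$\bar f_I/J^2$. The rounded vector takes at most $(J^2+2J)^J$ values. So there are a
set $\mathcal S\subset I\cap\mathcal X$ of measure at least $c_0=c_0(J)>0$ and numbers
$z_k>0$ such that
\begin{equation}\label{z}
f_k\le z_k\ \text{ on }\mathcal S,\qquad\sum_{k=1}^Jz_k\le(1+2/J)\bar f_I .
\end{equation}

The intervals $[iLd_k,(i+1)Ld_k)$, $i\in\mathbb Z$, are called cells of level $k$. As
$e^\ell$ is an integer, each of them is the union of $e^\ell$ cells of level $k+1$, its
children. Put $c_1=c_0/(4J)$. A cell of level $J$ is \emph{good} if it meets
$\mathcal S$. A cell of level $k<J$ is good if it has at least $c_1e^\ell$ good
children. By downward induction, $\mathcal S$ occupies a proportion at most $(J-k)c_1$
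of any cell of level $k$ that is not good.

The cells of level $1$ that meet $[0,1]$ have total length at most $2$. The good ones
therefore contain a part of $\mathcal S$ of measure at least $c_0/2$, and there are at
least $c_0e^\ell/(2L)$ of them. Let $M=\lfloor c_1e^\ell/(2L)\rfloor$, so that
$\log M\sim\ell$. Select $M$ pairwise nonadjacent good cells of level $1$. In each,
select $M$ pairwise nonadjacent good children, and continue down to level $J$. Choose
one point of $\mathcal S$ in each selected cell of level $J$, and call $\mathcal T$ the
set of these points.

\medskip
\textbf{Third step: Gaussian comparison.} If the cells containing $x,y\in\mathcal T$
first differ at level $k$, then $|x-y|\ge Ld_k$. By Lemma \ref{twopoint}(ii) and
\eqref{z},
\[
\Var(X(x)-X(y))\ge2\sum_{i=k}^J\kappa_i^2,\qquad\text{where }\
\kappa_i^2=(1-o(1))\frac{\ell^2\alpha_I}{\pi^2Nz_i}.
\]
Attach independent standard normal variables to the selected cells. Let $\zeta_i(x)$
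be the one attached to the cell of level $i$ containing $x$, and put
$G(x)=\sum_{i=1}^J\kappa_i\zeta_i(x)$. Then $\Var(G(x)-G(y))\le\Var(X(x)-X(y))$ on
$\mathcal T$. For centered Gaussian vectors this implies
$\E\max_{\mathcal T}G\le\E\max_{\mathcal T}X$, by the Sudakov--Fernique inequality
\cite[Theorem 2.2.3]{AT}.

Descend the tree, choosing at each level the cell with the largest variable. The
expected maximum of $M$ independent standard normal variables is equivalent to
$\sqrt{2\log M}$, so $\E\max G\ge(1-o(1))\sqrt{2\ell}\sum_i\kappa_i$. By convexity,
$\sum z_i^{-1/2}\ge J^{3/2}(\sum z_i)^{-1/2}$. With \eqref{z} we obtain
\begin{equation}\label{local}
\sqrt m\,\E\sup_IX\ge(1-o(1))\Big(\frac J{J+2}\Big)^2\tau\sqrt{\alpha_I/\bar f_I}.
\end{equation}

\medskip
\textbf{Fourth step: adding the error of continuous observation.} Fix a point $x_I$
in each $I$, and put $\Omega(Z)=\max_I\sup_{x\in I}|Z(x)-Z(x_I)|$. The Gaussian
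processes $\eps$ and $\sqrt m\,X^0$ have increments of variance at most $C|x-y|$, with
$C$ independent of $J$. By Dudley's bound, $\E\Omega(\eps)$ and $\sqrt m\,\E\Omega(X^0)$
are at most $\eta_J=C\sqrt{(\log J)/J}$. For each $I$ and each sign,
\[
\|X\|_\infty\ge\pm X^0(x_I)+\sup_I(\pm X^1)-\Omega(X^0),\qquad
\E\sup_I(\pm X^1)\ge\E\sup_IX-\E\Omega(X^0).
\]
In the first inequality, take the expectation given $X^0$, and then the maximum over
$I$ and the sign. Since $X^0$ and $X^1$ are independent,
\[
\sqrt m\,\E\|X\|_\infty\ge
\E\max_I\Big(\sqrt m\,|X^0(x_I)|+\sqrt m\,\E\sup_IX\Big)-2\eta_J .
\]
By \eqref{X0}, the Gaussian vectors $(\sqrt m\,X^0(x_I))_I$ and $(\eps(x_I))_I$ can be
coupled at $L^1$ distance $o(1)$. By Lemma \ref{twopoint}(i), for large $m$ there is a
positive continuous density $f$ with $\bar f_I\le(1+2/J)f$ on each $I$. Using
\eqref{local} and the uniform continuity of $\log\alpha$, we find numbers
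$\theta_J<1$, independent of $T$ and tending to $1$, such that
\[
\sqrt m\,\E\|X\|_\infty
\ge\E\sup_x\Big(|\eps(x)|+\theta_J\tau\sqrt{\alpha(x)/f(x)}\Big)-3\eta_J-o(1).
\]
By \eqref{scale}, the right side is at least $\theta_J\Gamma(\tau)-3\eta_J-o(1)$. Since
$\Gamma\ge\E\|\eps\|_\infty>0$, letting $m\to\infty$ and then $J\to\infty$ completes the
proof. $\Box$

\subsection{Proof of Corollary \ref{threshold}.}
The first claim is immediate from Theorem \ref{main2}. As $\Gamma$ is continuous and
nondecreasing, the second follows from Theorem \ref{maininf} once we know that
$\Gamma(\tau)>\Gamma(0)$ for $\tau>0$. Let $a=\tau(\int\alpha)^{1/2}$. For every $f$, the
supremum in the definition of $\Gamma(\tau)$ is at least $\max(\|\eps\|_\infty,a)$. Hence
\[
\Gamma(\tau)-\Gamma(0)\ge\E(a-\|\eps\|_\infty)_+ .
\]
This is positive, because a centered Gaussian measure on $C([0,1])$ charges every
ball around zero. $\Box$

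\subsection{Proof of Theorem \ref{unique}.}
The law of $T$ does not depend on $g$. Fix $J$ and average \eqref{key} over $T$. Since
$L^2/(n-1)$ is bounded away from zero, the hypothesis and Theorem \ref{main2} give
\[
\E\sum_k\int\frac{(f^*/J)^2}{f_k}\le(1+2/J)^2+o(1).
\]
Expanding the square and using Lemma \ref{twopoint}(i), we get
\[
\E\sum_k\int\frac{(f_k-f^*/J)^2}{f_k}\le\Big(1+\frac1J\Big)-2+\Big(1+\frac2J\Big)^2+o(1)
\le\frac9J+o(1).
\]
By the Cauchy--Schwarz inequality, $\E\sum_k\int|f_k-f^*/J|\le5/\sqrt J$ for large $m$.

Let $\xi^*$ be the announced limit, and let
$O=(x_1,x_2)\times(y_1,y_2)\subset[0,1]^2$. Apply Lemma \ref{twopoint}(iii) to a closed
interval $I\subset(x_1,x_2)$ and to all indices $i$ with
$[\frac i{J+2},\frac{i+1}{J+2}]\subset(y_1,y_2)$. Let $m\to\infty$, then $J\to\infty$,
and finally let $I$ increase to $(x_1,x_2)$. This gives
\[
\E\big(\xi^*(O)-\xi_T(O)\big)_+\to0 .
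\]
Apply this to the open squares of a regular grid, whose $\xi^*$-masses add up to one.
As $\xi_T$ has total mass at most one, $\xi_T(O)\to\xi^*(O)$ in probability for each
square, and the mass outside the squares tends to zero. The grid is arbitrarily
fine, so the theorem follows. $\Box$

\subsection{Proof of Theorem \ref{clt}.}
By (D), $R(x,x)>0$. The bias is negligible by Proposition \ref{bias}. Let $\zeta$ be
the variable $A(x)+B(x)$, centered and divided by $(R(x,x)+\sigma^2(x))^{1/2}$. By
Proposition \ref{variance}, $\E\zeta^2\to1$. By \eqref{D} and \eqref{Bpsi},
$\|\zeta\|_{\psi_2}\le Ch^{-1/2}$. Since $\beta>1/2$, the product $mh$ exceeds a positive
power of $m$. Hence, for $a>0$,
\[
\E[\zeta^2;\,|\zeta|>a\sqrt m]\le Ch^{-1}e^{-ca^2mh}\to0,
\]
which is Lindeberg's condition. $\Box$

\subsection{Proof of Proposition \ref{pilot}.}
The set $\mathcal A$ is equicontinuous and bounded away from zero. By compactness and
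\eqref{choice}, there are points $y_1,\dots,y_k\in[0,1)$, a tolerance $a>0$ and
finitely many choices of $(f,\phi,x_0)$ with the following property. From
approximations within $a$ of the values $\alpha(y_i)$ of any $\alpha\in\mathcal A$, one
can select a choice for which
\[
\pi^2\int_0^1\frac{\alpha Vw}f\le(1+\eta)\Big(\int_0^1\sqrt{\alpha w}\Big)^2 .
\]
For each $i$, observe $\lfloor\sqrt m\rfloor$ units at $y_i$ and $y_i+1/m$, and average the
variables $m(Y_j(y_i+1/m)-Y_j(y_i))^2$. By \eqref{cov} and $\gamma>1/2$, these variables
have mean $\alpha(y_i)+o(1)$ and bounded variance, uniformly on $\G$. So the selection
succeeds with probability tending to one. Apply the selected procedure to the
remaining $m-o(m)$ units, with at most $L^4$ points each, and use Theorem \ref{upper}
conditionally on the pilot study. Each of the finitely many choices has risk
$O(\mathcal R_2(m,n))$, so a failed selection contributes $o(\mathcal R_2(m,n))$. $\Box$

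\section*{Appendix}
The description of $\HH(R)$ in the next lemma is of the kind obtained by Ritter
\textit{et al.} \cite{RWW} under the Sacks--Ylvisaker conditions.

\begin{lemma}[The reproducing kernel norm]\label{rkhs}
The smooth elements of $\HH(R)$ are dense in $\HH(R)$. If $v\in H_0^1$ is supported in a
set of measure $a\le1$, then
\[
\|v\|_R^2\le(1+C\sqrt a)\int_0^1(v')^2/\alpha .
\]
\end{lemma}
\textbf{Proof.} By \eqref{cov}, the map $\varphi\mapsto\int\varphi\,d\eps$ extends
continuously to $L^2([0,1])$, and \eqref{cov} remains valid. For $u\in\HH(R)$ and step
functions $\varphi$ we get $|\int\varphi\,du|\le C\|u\|_R\|\varphi\|_2$. Thus $\HH(R)$ is
continuously embedded in $H^1$. By (D), it is the sum of $H_0^1$ and a space of affine
functions, so it is closed in $H^1$. By the open mapping theorem, the two norms are
equivalent on $\HH(R)$. The density statement follows.

Put $\varphi=v'/\alpha$, $Z=\int\varphi\,d\eps$ and $\tilde v(t)=\Cov(Z,\eps(t))$. Then
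$\|\varphi\|_1\le C\sqrt a\,\|v'\|_2$. By \eqref{cov},
\[
\|\tilde v\|_R^2=\Var Z\le\int(v')^2/\alpha+C\|\varphi\|_1^2,\qquad
\tilde v'(t)=v'(t)+\int R^{(1,1)}(s,t)\varphi(s)\,ds .
\]
Also $|\tilde v(0)|\le C\|\varphi\|_1$, since $R$ is Lipschitz. Hence
$\|v-\tilde v\|_R\le C\|v-\tilde v\|_{H^1}\le C\|\varphi\|_1$, and the triangle inequality
concludes the proof. $\Box$

\begin{lemma}[A maximal inequality]\label{maximal}
Let $Z_1,\dots,Z_m$ be i.i.d.\ processes with Lipschitz paths on a fixed interval $I$.
Suppose that, uniformly for almost all $x$, the variables $Z_1(x)$ and $hZ_1'(x)$ are
centered with sub-Gaussian norm at most $Ch^{-1/2}$, that $\E Z_1(x)^2\le1+o(1)$, and
that $\E(hZ_1'(x))^2\le C$. Then $Z^*=m^{-1/2}\sum_jZ_j$ satisfies
\[
\E\big(\sup_I|Z^*|-\sqrt{2L}\big)_+=o(\sqrt L).
\]
\end{lemma}
\textbf{Proof.} Let $\zeta$ be $Z_1(x)$ or $hZ_1'(x)$. For $|\theta|\le L$,
\[
\E e^{\theta\zeta/\sqrt m}\le1+\frac{\theta^2}{2m}\E\big[\zeta^2e^{L|\zeta|/\sqrt m}\big]
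\le1+\frac{\theta^2}{2m}\big(\E\zeta^2+o(1)\big).
\]
Indeed, on $\{|\zeta|\le Lh^{-1/2}\}$ the exponent is at most $L^2/\sqrt{mh}=o(1)$, and the
complement contributes $O(h^{-1}e^{-cL^2})=o(1)$. By independence,
\[
\E e^{\theta Z^*(x)}\le e^{(1+o(1))\theta^2/2}\qquad(|\theta|\le L),
\]
and every moment of $h(Z^*)'(x)$ is bounded. Now take $\theta=\sqrt{2L}$. We have
\[
\sup_Ie^{\pm\theta Z^*}\le\int_I\big(|I|^{-1}+\theta|(Z^*)'|\big)e^{\pm\theta Z^*}.
\]
Fix $a>1$ and apply H\"older's inequality, with exponent $a$ on the exponential. Since
$h^{-1}=Le^L$, the variable $S=\sup_I|Z^*|$ satisfies
$\E e^{\theta S}\le e^{(1+a+o(1))L}$. As $y_+\le e^{\theta y}/\theta$,
\[
\E(S-a\theta)_+\le\theta^{-1}e^{(1-a+o(1))L}\to0 .
\]
Letting $a$ decrease to $1$ gives the result. $\Box$

\end{document}
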